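\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{patterns}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Ex}{\mathbb{E}}

\title{Majority Illusion Is Hard to Detect\\ at Every Positive Fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a two-coloured social network is under majority illusion if most of its neighbours have the colour that is globally in the minority. Deciding whether some colouring puts at least a fraction $q$ of the agents under illusion is known to be NP-complete for rational $q\in(\frac12,1]$, and the case $q\le\frac12$ was posed as an open problem. We prove NP-completeness for every rational $q\in(0,1]$, and show that the hardness survives approximation. For $q=1$ we find the exact threshold. If all agents can be put under illusion, then a colouring that misleads at least half of them can be computed in polynomial time, whereas reaching any larger constant fraction is NP-hard. For every rational $q\in(0,1]$, if a fraction $q$ is attainable, then reaching $q-cq^2$ is NP-hard for an absolute constant $c>0$, whereas $q-10q^2$ can be reached in polynomial time.
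\end{abstract}

\section{Introduction}

People estimate the popularity of an opinion from the people they know, and this sample can be badly skewed. \citet{lerman} observed that a well-connected minority can outnumber the majority in most neighbourhoods of a network, and named the effect \emph{majority illusion}. In Figure~\ref{fig:anchor}, only a third of the agents are red, yet everybody sees more red than blue. If the agents copied the prevailing opinion of their neighbours, red would take over in one round.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8,
 rn/.style={circle,draw=red!60!black,pattern=crosshatch,pattern color=red!60!black},
 bn/.style={circle,draw=black,fill=blue!60!black}]
\foreach \k/\a in {1/45,2/135,3/225,4/315}{
 \node[rn] (r\k) at (\a:0.9) {};
 \node[bn] (x\k) at (\a-18:1.9) {};
 \node[bn] (y\k) at (\a+18:1.9) {};
 \draw[thick] (x\k)--(r\k)--(y\k);}
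\draw[thick] (r1)--(r2)--(r3)--(r4)--(r1)--(r3) (r2)--(r4);
\end{tikzpicture}
\caption{Four red (hatched) and eight blue (solid) agents, all under illusion.}
\label{fig:anchor}
\end{figure}

To measure how exposed a network is to this effect, \citet{grandi22} introduced the problem \textsc{$q$-majority illusion}, which asks whether some colouring puts at least a fraction $q$ of the agents under illusion. They proved it NP-complete for every rational $q\in(\frac12,1]$, and asked what happens for $q\le\frac12$. Their reduction pads a hard instance with disjoint edges. Half of the added agents can always be misled, so this padding cannot reach $\frac12$.

Subsequent work has concentrated on the structure of the network. \citet{grandi25} showed that hardness persists on bipartite, planar and bounded-degree networks, and \citet{ss26} classified the problem under many graph parameters. To our knowledge, the range $q\le\frac12$ has remained open, and the approximability of the problem has not been studied. Approximation matters here, since an assessment of a network rarely needs the exact number of agents who can be misled.

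\paragraph{Our contribution.}
We prove that \textsc{$q$-majority illusion} is NP-complete for every rational $q\in(0,1]$. This follows from hardness of approximation results, which hold on connected networks and which we complement with algorithms.

For every fixed $\varepsilon>0$, it is NP-hard to distinguish networks in which all agents can be misled from those in which a fraction $\frac12+\varepsilon$ cannot (Theorem~\ref{thm:half}). The constant $\frac12$ is optimal unless $\mathrm{P}=\mathrm{NP}$: in a network of the first kind we can mislead at least half of the agents in polynomial time (Theorem~\ref{thm:lp}).

For every rational $q\in(0,1]$, it is NP-hard to distinguish networks in which a fraction $q$ can be misled from those in which a fraction $q-cq^2$ cannot, where $c>0$ is an absolute constant (Theorem~\ref{thm:all}). With $10$ in place of $c$ the task takes polynomial time (Theorem~\ref{thm:quad}), so $q^2$ is the right order of the gap as $q\to0$.

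Finally, for small $q$ the hardness depends on parity. If $q\le\frac1{32}$, the exact problem is solvable in polynomial time on networks with an odd number of agents (Theorem~\ref{thm:parity}).

\paragraph{Other related work.}
Three further lines of research bear on our results.

\emph{Existence and Elimination of Illusion.} \citet{venema} study which graph classes allow illusion, including a weak form in which a tied neighbourhood also counts as misleading. We use only the strict form. Removing illusion from a given colouring is a separate task, studied for edge modifications \citep{grandi22,dippel}, recolouring \citep{fioravantes} and vertex deletion \citep{fm26}.

\emph{Discrepancy and Linear Inequalities.} Our first reduction amplifies a gap for set splitting, as do those of \citet{cnn} and \citet{sz} for discrepancy problems. Taking random combinations of equations, and turning an equation into two opposite inequalities, are ideas from the hardness of learning halfspaces \citep{gr,fgkp}. In a social network the difficulty is that each constraint is itself a variable, and that all constraints favour the same colour. Our second reduction uses a form of signed $k$-domination, whose complexity was studied by \citet{liang}.

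\emph{Dependent Rounding.} We round a linear program by pivotal sampling \citep{dt,srinivasan}. The property of this method that we need is known from the theory of strongly Rayleigh measures \citep{bbl,bj}, which \citet{oss} applied to rounding for the travelling salesman problem.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:verify} contains the reductions and Section~\ref{sec:construct} the algorithms. Section~\ref{sec:concl} lists open questions. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{social network} is a finite simple undirected graph $(N,E)$, whose $n=|N|$ nodes are called \emph{agents}. We write $E(i)$ for the set of neighbours of $i$, and $d_i=|E(i)|$. The \emph{blind spot} of $i$ is $D(i)=N\setminus E(i)$. It contains $i$, and is the closed neighbourhood of $i$ in the complement graph.

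\paragraph{Labellings.}
A \emph{labelling} colours each agent blue or red. The \emph{margin} $\mu(X)$ of a set $X$ is its number of blue members minus its number of red members. Agent $i$ is \emph{under illusion} if $\mu(N)$ and $\mu(E(i))$ are non-zero and have opposite signs.

\begin{definition}[$q$-majority illusion]
A labelling \emph{induces a $q$-majority illusion} if at least $qn$ agents are under illusion. A network \emph{admits} a $q$-majority illusion if it has such a labelling.
\end{definition}

Swapping the colours does not change who is under illusion, and nobody is under illusion when $\mu(N)=0$. When counting agents under illusion we therefore assume $\mu(N)>0$. Then
\begin{equation}\label{eq:blind}
i\text{ is under illusion}\iff \mu(E(i))<0\iff\mu(D(i))>\mu(N).
\end{equation}

\paragraph{Susceptible agents.}
Blue has the majority exactly when at most $\rho=\lfloor (n-1)/2\rfloor$ agents are red. Agent $i$ is then under illusion exactly when it has at least $t_i=\lfloor d_i/2\rfloor+1$ red neighbours. This is possible only if $t_i\le\min\{d_i,\rho\}$, which is the condition in the next definition.

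\begin{definition}[Susceptible agent]
Agent $i$ is \emph{susceptible} if $1\le d_i\le 2\rho-1$.
\end{definition}

An agent of degree $n-2\geq1$ is thus susceptible if $n$ is odd, but not if $n$ is even.

\section{Verifying Illusion Approximately}\label{sec:verify}

For fixed rationals $q'\le q$ we consider the following promise problem.

\begin{quote}
\textsc{$(q,q')$-gap illusion}:\\
\textit{Input:} A social network which either admits a $q$-majority illusion or does not admit a $q'$-majority illusion.\\
\textit{Question:} Does it admit a $q$-majority illusion?
\end{quote}

The case $q'=q$ is \textsc{$q$-majority illusion}. We give two reductions, one for large fractions and one for the rest.

\subsection{Large fractions}

We start from a result of \citet{guruswami} on set splitting, in the form given by \citet[Lemma~3.2]{sz}.

\begin{fact}\label{fact:split}
There is a constant $\gamma>0$ such that, given four-element sets $C_1,\dots,C_m$ with each element in at most three of them, it is NP-hard to distinguish the following cases: some labelling of the elements has $\mu(C_j)=0$ for all $j$; every labelling has $\mu(C_j)\neq0$ for at least $\gamma m$ indices $j$.
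\end{fact}

We need an amplified version, in which no margin at all is frequent in the negative case. It is proved in the appendix.

\begin{lemma}\label{lem:tests}
Fix $\eta>0$. Given a set $W$ and a list of subsets $T_1,\dots,T_M\subseteq W$, with $M$ even and $|W|+12\le\eta M$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Some labelling of $W$ has $\mu(W)=0$ and $\mu(T_j)=0$ for all $j$.
\item[(b)] For every labelling of $W$ and every integer $a$, at most $\eta M$ indices $j$ have $\mu(T_j)=a$.
\end{enumerate}
\end{lemma}

\paragraph{Anchor and mirror gadgets.}
The \emph{anchor gadget} $A$ is the network of Figure~\ref{fig:anchor}: a 4-clique with two pendant nodes at each member. Cliques with pendant nodes are also the building blocks of \citet{grandi22}. Let $z$ be one member of the clique. The \emph{mirror gadget} is the complete bipartite graph with sides $U=\{u_1,\dots,u_M\}$ and $U'=\{u'_1,\dots,u'_M\}$. We call $\{u_j,u'_j\}$ a \emph{mirror pair}.

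\paragraph{Encoding of a list of sets.}
Take the two gadgets and one node for each element of $W$. For every $j$, join $u_j$ to all of $T_j$, and join $u'_j$ to all of $W\setminus T_j$. Finally, join $z$ to all of $U\cup U'\cup W$. This \emph{encoding} is connected and has $n=2M+|W|+12$ agents. Its key feature is that every agent outside $A$ is adjacent to exactly one member of each mirror pair.

\begin{lemma}\label{lem:mirror-yes}
In case (a), the encoding admits a 1-majority illusion.
\end{lemma}

\begin{proof}
Label $W$ as in (a), and $A$ as in Figure~\ref{fig:anchor}. Make both $u_j$ and $u_j'$ red for $j\le M/2$, and both blue otherwise. Then $\mu(U)=\mu(U')=\mu(W)=0$ and $\mu(N)=4$.

We check that every neighbourhood has margin $-1$. Agent $u_j$ sees $U'$ and $T_j$, both of margin $0$, and the red agent $z$. The same applies to $u'_j$ with $U$ and $W\setminus T_j$. An agent of $W$ sees $z$ and one member of each mirror pair, and half of these members are red. A member of the clique sees three red and two blue agents in $A$, and the further neighbours of $z$ have total margin $0$. A pendant node sees one red agent.
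\end{proof}

\begin{lemma}\label{lem:mirror-no}
In case (b), every labelling of the encoding puts fewer than $(\frac12+7\eta)n$ agents under illusion.
\end{lemma}

\begin{proof}
Take a labelling with $\mu(N)\ge1$. For every $j$,
\[
\mu(E(u_j))+\mu(E(u_j'))=\mu(N)-\mu(A)+2\mu(\{z\})\ge-13 .
\]
If both $u_j$ and $u_j'$ are under illusion, then both terms on the left are at most $-1$, so $-12\le\mu(E(u_j))\le-1$. Consequently
\[
\mu(T_j)=\mu(E(u_j))-\mu(U')-\mu(\{z\})
\]
belongs to a set of twelve integers that does not depend on $j$. By (b), this happens for at most $12\eta M$ indices $j$. Every other mirror pair has at most one member under illusion. As $M<n/2$, the number of agents under illusion is at most
\[
M+12\eta M+|W|+12\le(1+13\eta)M<(\tfrac12+7\eta)n.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:tests}--\ref{lem:mirror-no}, applied with $\eta=\varepsilon/7$, prove our first theorem.

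\begin{theorem}\label{thm:half}
For every rational $\varepsilon\in(0,\frac12]$, \textsc{$(1,\frac12+\varepsilon)$-gap illusion} is NP-hard, even on connected networks.
\end{theorem}

\subsection{All fractions}

To pass below $\frac12$, we need padding agents who cannot be misled. Isolated agents have this property, but they can all be made blue at no cost, which frees the other agents to be red. We use agents of degree $n-2$ instead, with $n$ even. They are not susceptible, yet their colours are constrained, because each lies in the blind spot of another agent.

We reduce from vertex cover in 3-regular graphs \citep{ak,cc}.

\begin{fact}\label{fact:vc}
There is a rational constant $\beta\in(0,1)$ such that, given a 3-regular graph $\Gamma$ with $\nu$ vertices and an integer $1\le k\le\nu$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge k+\beta\nu$. Here $\tau$ is the minimum size of a vertex cover of $\Gamma$.
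\end{fact}

Fix a rational $q\in(0,\frac23]$ and an instance $(\Gamma,k)$. Note that $\nu$ is even. By taking a constant number of disjoint copies of $\Gamma$ and scaling $k$, we may assume that $\nu\ge2^{17}/(\beta q^2)$.

We describe a graph $H$, and the social network will be its \emph{complement}. Thus $D(i)$ consists of $i$ and its neighbours in $H$.

\paragraph{Cover, balance, and star gadgets.}
The \emph{cover gadget} contains the vertices of $\Gamma$, but not its edges. For each edge $uv$ of $\Gamma$ it has two new disjoint triangles. One corner of each, called its \emph{tip}, is joined to $u$ and $v$. There are $3\nu$ triangles, so the gadget has $10\nu$ nodes.

A \emph{balance gadget} has 18 nodes, divided into sets $P_1,P_2$ of size four and $Q_1,Q_2$ of size five. The set $P_1\cup P_2$ is a clique. The other edges join every node of $Q_1$ to all of $P_1$, and every node of $Q_2$ to all of $P_2$.

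A \emph{star gadget} consists of a centre joined to a positive even number of \emph{leaves}. All nodes of $H$ other than these leaves are called \emph{inner nodes}.

\paragraph{Encoding of a 3-regular graph.}
The graph $H$ is the disjoint union of the cover gadget, $h=11\nu/2+k-1$ balance gadgets and $\nu$ star gadgets. The number of inner nodes is
\[
s=11\nu+18h=110\nu+18k-18 ,
\]
which is even and satisfies $110\nu\le s\le128\nu$. We set the total number of nodes to $n=2\lfloor s/(2q)\rfloor$, so that
\begin{equation}\label{eq:size}
qn\le s<qn+2 .
\end{equation}
The number $n-s$ of leaves is even, and it is at least $s/2-2\ge2\nu$ because $q\le\frac23$. We distribute the leaves among the stars in pairs, as evenly as possible. The \emph{$q$-encoding} of $(\Gamma,k)$ is the complement of $H$. It is computable in polynomial time, and it is connected because $H$ is disconnected.

Put $\Delta=128/q$. A star has at most $(n-s)/\nu+3\le n/\nu$ nodes, and a blind spot in any other gadget has at most 13. Together with \eqref{eq:size}, this gives
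\begin{equation}\label{eq:delta}
n/\nu\le\Delta\qquad\text{and}\qquad |D(i)|\le\Delta\ \text{ for all } i\in N .
\end{equation}

Call a labelling \emph{good} if $\mu(D(i))\ge3$ for every inner node $i$. This notion places no condition on $\mu(N)$.

\begin{lemma}\label{lem:good}
Every good labelling has $\mu(N)\ge2+2(\tau-k)$. If $\tau\le k$, then some good labelling has $\mu(N)=2$.
\end{lemma}

\begin{proof}
Each blind spot lies within one gadget, so we treat the gadgets separately.

In the cover gadget, the blind spot of a corner other than a tip is its triangle. A good labelling thus makes all triangles blue. Given this, the condition holds at each vertex of $\Gamma$, whose blind spot consists of itself and six tips. It holds at a tip joined to $u$ and $v$ exactly when $u$ or $v$ is blue. So the conditions in this gadget say that the triangles are blue and that the blue vertices of $\Gamma$ form a vertex cover $X$. The margin of the gadget is then $8\nu+2|X|$.

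In a balance gadget, the blind spot of a node of $P_1$ omits only $Q_2$. The margin of the gadget is therefore at least $3-5=-2$. This value is attained by making $P_1\cup P_2$ blue and $Q_1\cup Q_2$ red, when the blind spots have margins $8-5=3$ and $4-1=3$.

In a star, the only condition is that the whole star has margin at least $3$. Equality is attainable, because its size is odd and at least three.

Summing up, a good labelling has margin at least
\[
8\nu+2|X|-2h+3\nu=2+2(|X|-k)
\]
for some vertex cover $X$, and every vertex cover $X$ gives a good labelling with exactly this margin. If $\tau\le k$, we may choose $|X|=k$.
\end{proof}

\begin{lemma}\label{lem:qenc}
Let $c=\beta/2^{15}$. If $\tau\le k$, then the $q$-encoding admits a $q$-majority illusion. If $\tau\ge k+\beta\nu$, then it does not admit a $(q-cq^2)$-majority illusion.
\end{lemma}

\begin{proof}
If $\tau\le k$, take a good labelling with $\mu(N)=2$. By \eqref{eq:blind}, all $s\ge qn$ inner nodes are under illusion.

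Now let $\tau\ge k+\beta\nu$, and take a labelling with $\mu(N)>0$ in which at least one agent is under illusion. By \eqref{eq:blind} and \eqref{eq:delta}, $\mu(N)<\Delta$. Since $n$ is even, we also have $\mu(N)\ge2$, so every agent $i$ under illusion has $\mu(D(i))\ge3$. In particular, no leaf is under illusion.

Let $x$ be the number of inner nodes not under illusion, and recolour all of their blind spots blue. No margin decreases, and each of these blind spots has at least three members, so the new labelling is good. Its total margin is less than $\Delta+2\Delta x$. Lemma~\ref{lem:good} gives $\Delta+2\Delta x>2\beta\nu$, and hence, by \eqref{eq:delta},
\[
x>\frac{\beta\nu}{\Delta}-\frac12\ge\frac{\beta n}{\Delta^2}-\frac12=2cq^2n-\frac12 .
\]
By \eqref{eq:size}, the original labelling has $s-x<qn-2cq^2n+\frac52$ agents under illusion. This is less than $(q-cq^2)n$, because $cq^2n\ge cq^2\nu\ge4$.
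\end{proof}

The two reductions together cover the whole range of fractions.

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that \textsc{$(q,q-cq^2)$-gap illusion} is NP-hard for every rational $q\in(0,1]$, even on connected networks. In particular, \textsc{$q$-majority illusion} is NP-complete for every rational $q\in(0,1]$.
\end{theorem}

\begin{proof}
Let $c=\beta/2^{15}$. For $q\le\frac23$, apply Fact~\ref{fact:vc} and Lemma~\ref{lem:qenc}. For $q>\frac23$ we have $q-cq^2>\frac35$, so the claim follows from Theorem~\ref{thm:half} with $\varepsilon=\frac1{10}$. A labelling serves as a certificate, so \textsc{$q$-majority illusion} is in NP.
\end{proof}

\section{Constructing Illusion}\label{sec:construct}

We now show that, unless $\mathrm{P}=\mathrm{NP}$, the gap in Theorem~\ref{thm:half} is optimal, and the gap in Theorem~\ref{thm:all} is optimal up to the value of $c$. All our algorithms are deterministic. Two of them use the method of conditional expectations: given a random labelling, we fix the colours one at a time, never decreasing the conditional expected number of agents under illusion.

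\subsection{Misleading half of the agents}

\paragraph{Fractional labellings.}
A \emph{fractional illusion} is a vector $p\in[0,1]^N$ with
\[
\sum_{j\in N}p_j=\rho\qquad\text{and}\qquad\sum_{j\in E(i)}p_j\ge t_i\quad\text{for all } i\in N .
\]
We would like to make each agent $j$ red with probability $p_j$. Independent choices could give red the global majority, so we use pivotal sampling. The distributional property below is known \citep{bbl,bj}, and the appendix contains a short direct proof.

\begin{lemma}\label{lem:pivot}
Let $p\in[0,1]^N$ be a rational vector with integer sum $\rho$. There is a random $\rho$-element set $R\subseteq N$ such that $\Pr[j\in R]=p_j$ for all $j$, and such that for every $X\subseteq N$ the number $|R\cap X|$ is distributed as a sum of independent Bernoulli variables. Given $X,I,J\subseteq N$ and $t$, the probability that $|R\cap X|\ge t$, $I\subseteq R$ and $J\cap R=\emptyset$ is computable in polynomial time.
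\end{lemma}

We combine it with a theorem of \citet{js}.

\begin{fact}\label{fact:median}
If a sum $Y$ of finitely many independent Bernoulli variables has an integer mean $t$, then $t$ is a median of $Y$. In particular, $\Pr[Y\ge t]\ge\frac12$.
\end{fact}

The inequality also holds for every integer $t$ with $0\le t\le\Ex Y$. Indeed, scaling down the success probabilities until the mean is $t$ cannot increase $\Pr[Y\ge t]$.

\begin{theorem}\label{thm:lp}
Given a network that admits a 1-majority illusion, a labelling that induces a $\frac12$-majority illusion can be found in polynomial time. Moreover, \textsc{$(1,\frac12)$-gap illusion} is solvable in polynomial time.
\end{theorem}

\begin{proof}
If some labelling with a blue majority induces a 1-majority illusion, enlarge its red set to size exactly $\rho$. The indicator vector of this set is a fractional illusion. So linear programming finds a rational fractional illusion $p$ in polynomial time.

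Let the red set be the random set $R$ of Lemma~\ref{lem:pivot}. Blue always has the majority. For each agent $i$, the number $|R\cap E(i)|$ is distributed as a sum of independent Bernoulli variables with mean at least $t_i$. By Fact~\ref{fact:median}, $i$ is under illusion with probability at least $\frac12$. The expected number of agents under illusion is thus at least $n/2$. The last part of Lemma~\ref{lem:pivot} lets us apply the method of conditional expectations in polynomial time.

The rounding uses only the existence of a fractional illusion. Testing whether one exists therefore solves the gap problem.
\end{proof}

\subsection{Small fractions}

Let $S$ be the set of susceptible agents and $s=|S|$. No labelling puts more than $s$ agents under illusion. We give two procedures, to be used according to the size of $s$.

\paragraph{Many susceptible agents.}
Here a uniformly random red set of size $\rho$ suffices. The calculation is in the appendix.

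\begin{lemma}\label{lem:random}
In every network, a labelling with at least $s/16$ agents under illusion can be found in polynomial time.
\end{lemma}

\paragraph{Few susceptible agents.}
Here the only obstacle is the one created by our star gadgets. We overcome it by giving up on the centres of the largest stars.

\begin{lemma}\label{lem:few}
If $s<n/2$, then a labelling with at least
\[
\kappa=\left\lfloor s\cdot\frac{n-2s}{n+2s}\right\rfloor
\]
agents under illusion can be found in polynomial time. If, in addition, $n$ is odd or no agent has degree $n-2$, then some labelling puts all $s$ susceptible agents under illusion.
\end{lemma}

\begin{proof}
We may assume $s\ge1$. Note that $s\le\rho$. If at least two agents are isolated, then all degrees are at most $n-3\le2\rho-1$, so $S$ is the set of non-isolated agents. Making exactly $S$ red then puts all of $S$ under illusion.

Otherwise, let $K$ consist of $S$ and the isolated agent, if there is one. Every agent outside $K$ has degree at least $2\rho\ge n-2$, and so lies in the blind spot of at most one other agent. Hence the sets $L_i=D(i)\setminus K$ for $i\in S$ are pairwise disjoint, and their sizes sum to at most $n-s$. Let $S'$ consist of $\kappa$ agents of $S$ with the smallest values of $|L_i|$.

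Make $K$ blue. For each $i\in S'$, also make $\min\{|L_i|,\lceil|L_i|/2\rceil+1\}$ members of $L_i$ blue. The number of blue agents so far is at most
\[
s+1+\sum_{i\in S'}\frac{|L_i|+3}{2}\le s+1+\frac\kappa2\left(\frac{n-s}{s}+3\right)\le\frac n2+1 .
\]
Being an integer, it is at most $\lfloor n/2\rfloor+1=n-\rho$. Add blue agents until there are exactly $n-\rho$, and make the rest red. Then $\mu(N)=n-2\rho\in\{1,2\}$.

Let $i\in S'$. If $L_i$ is entirely blue, then so is $D(i)$, and $\mu(D(i))=n-d_i>n-2\rho$ because $i$ is susceptible. Otherwise $\mu(L_i)\ge2$. The rest of $D(i)$ is blue and contains $i$, so $\mu(D(i))\ge3$. In both cases $i$ is under illusion by \eqref{eq:blind}.

Finally, if $n$ is odd or no agent has degree $n-2$, then all agents outside $K$ have degree $n-1$, and every $L_i$ is empty. Since $|K|\le\rho+1\le n-\rho$, the construction works with $S'=S$.
\end{proof}

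The next bound is informative for $q<\frac1{10}$.

\begin{theorem}\label{thm:quad}
Fix a rational $q\in(0,1]$. Given a network that admits a $q$-majority illusion, a labelling with at least $(q-10q^2)n$ agents under illusion can be found in polynomial time. Hence \textsc{$(q,q-10q^2)$-gap illusion} is solvable in polynomial time.
\end{theorem}

\begin{proof}
Put $\sigma=s/n$, so that $\sigma\ge q$. Note that $q-10q^2\le\frac1{40}$ for all $q$. If $\sigma\ge\frac25$, then Lemma~\ref{lem:random} gives at least $n/40$ agents under illusion. Otherwise Lemma~\ref{lem:few} gives more than $\phi(\sigma)n-1$, where
\[
\phi(\sigma)=\sigma\cdot\frac{1-2\sigma}{1+2\sigma}=1-\sigma-\frac1{1+2\sigma}.
\]
This function is concave for $\sigma\ge0$, so
\[
\phi(\sigma)\ge\min\{\phi(q),\phi(\tfrac25)\}\ge\min\{q-4q^2,\tfrac2{45}\}.
\]
The right-hand side exceeds $q-10q^2$ by a positive constant depending only on $q$. This proves the bound for all $n$ above a constant, and smaller networks are handled by exhaustive search. To solve the gap problem, run this algorithm and count the agents under illusion.
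\end{proof}

The same lemmas show that, for small $q$, the even number of agents and the agents of degree $n-2$ in our $q$-encoding are both needed.

\begin{theorem}\label{thm:parity}
Let $q\in(0,\frac1{32}]$ be rational. A network in which $n$ is odd, or in which no agent has degree $n-2$, admits a $q$-majority illusion if and only if it has at least $qn$ susceptible agents. Hence \textsc{$q$-majority illusion} is solvable in polynomial time on such networks.
\end{theorem}

\begin{proof}
The condition $s\ge qn$ is necessary, so suppose that it holds. If $s<n/2$, Lemma~\ref{lem:few} puts $s\ge qn$ agents under illusion. Otherwise Lemma~\ref{lem:random} puts at least $n/32\ge qn$ agents under illusion.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that \textsc{$q$-majority illusion} is NP-complete for every rational $q\in(0,1]$. As the case $q=0$ is trivial, this completes the classification begun by \citet{grandi22}. We have also determined how far the problem must be relaxed to become tractable: exactly for $q=1$, and up to a constant factor in the gap for all other $q$. Some questions remain.

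\begin{itemize}
\item By Lemma~\ref{lem:random} and Theorem~\ref{thm:half}, the best polynomial-time approximation ratio for the maximum number of agents under illusion lies between $\frac1{16}$ and $\frac12$, unless $\mathrm{P}=\mathrm{NP}$. Can $\frac12$ be approached without the assumption of Theorem~\ref{thm:lp}?
\item Our hard instances for $q\le\frac12$ are dense. What is the complexity on networks of bounded degree for $\frac1{32}<q\le\frac12$?
\item Up to which fraction does the problem remain tractable when the number of agents is odd?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:tests}}

We use the Littlewood--Offord inequality of \citet{erdos}: given $Z\ge1$ non-zero reals, the sum over a uniformly random subset of their indices takes any given value with probability at most $\binom{Z}{\lfloor Z/2\rfloor}2^{-Z}\le Z^{-1/2}$.

\begin{proof}
Take an instance $C_1,\dots,C_m$ of Fact~\ref{fact:split}, and let $W$ be the union of its sets, so that $|W|\le4m$. Choose a constant integer $K\ge2$ with
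\[
\frac1{\gamma^2K}+\sqrt{\frac2{\gamma K}}\le\frac\eta2 .
\]
Replacing the instance by disjoint copies of itself preserves both cases of Fact~\ref{fact:split}. We take an even, constant number of copies, large enough that the new value of $m$ satisfies $9K^2/m\le\eta/2$ and $4m+12\le\eta(2m)^K$.

The list has one entry for each choice of $j_1,\dots,j_K\in\{1,\dots,m\}$ and $\xi_1,\dots,\xi_K\in\{0,1\}$. If $C_{j_1},\dots,C_{j_K}$ are pairwise disjoint, the entry is the union of the sets $C_{j_l}$ with $\xi_l=1$. Otherwise it is empty. The length $M=(2m)^K$ is even and polynomial in $m$, and $|W|+12\le\eta M$.

In the positive case, use a labelling that gives every set margin $0$ on half of the copies, and its opposite on the other half. Then $\mu(W)=0$. Every entry is a disjoint union of sets of margin $0$, so (a) holds.

In the negative case, fix a labelling of $W$ and an integer $a$, and choose an entry $T$ uniformly at random. Each $C_j$ meets at most nine of the sets, itself included. So $C_{j_1},\dots,C_{j_K}$ fail to be pairwise disjoint with probability at most $9K^2/m$.

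Let $Z$ be the number of indices $l$ with $\mu(C_{j_l})\ne0$. It is binomial, with mean at least $\gamma K$ and variance at most $K/4$. By Chebyshev's inequality, $\Pr[Z<\gamma K/2]\le1/(\gamma^2K)$.

Now condition on any $j_1,\dots,j_K$ for which the sets are disjoint and $Z\ge\gamma K/2$. Then $\mu(T)=\sum_l\xi_l\,\mu(C_{j_l})$, which equals $a$ with probability at most $\sqrt{2/(\gamma K)}$ by the Littlewood--Offord inequality. The three bounds sum to at most $\eta$, so (b) holds.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:pivot}}

\begin{proof}
Let $N=\{1,\dots,n\}$. We define $R$ recursively. If $n=1$, then $p_1\in\{0,1\}$ determines $R$. If $n\ge2$, merge $1$ and $2$ into a new first element $*$. Give it weight $p_*=p_1+p_2$ if this is at most $1$, and $p_*=p_1+p_2-1$ otherwise. The weights still have an integer sum. Draw a set $R'$ for the smaller instance, and obtain $R$ as follows.
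\begin{enumerate}
\item If $p_1+p_2\le1$, put $\alpha=p_1/(p_1+p_2)$. If $*\in R'$, replace it by $1$ with probability $\alpha$, and by $2$ otherwise. If $*\notin R'$, let $R=R'$.
\item If $p_1+p_2>1$, put $\alpha=(1-p_2)/(2-p_1-p_2)$. If $*\in R'$, replace it by both $1$ and $2$. If $*\notin R'$, add $1$ with probability $\alpha$, and $2$ otherwise.
\end{enumerate}
If a denominator vanishes, put $\alpha=\frac12$. By induction, $\Pr[1\in R]$ is $p_*\alpha=p_1$ in the first case, and $p_*+(1-p_*)\alpha=p_1$ in the second. Likewise $\Pr[2\in R]=p_2$, and $|R|=\rho$ in both cases.

Let $\mathbb{H}$ be the open upper half-plane of $\mathbb C$. We claim that the polynomial $g(z_1,\dots,z_n)=\Ex\prod_{j\in R}z_j$ has no zero in $\mathbb H^n$. For $n=1$ it is $1$ or $z_1$. For $n\ge2$, let $\tilde g$ be the polynomial of $R'$, take $z\in\mathbb H^n$, and put $\ell=\alpha z_1+(1-\alpha)z_2$. In the two cases we have, respectively,
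\[
g(z)=\tilde g(\ell,z_3,\dots,z_n)\qquad\text{and}\qquad g(z)=\ell\cdot\tilde g(z_1z_2/\ell,z_3,\dots,z_n).
\]
Both $\ell$ and $z_1z_2/\ell=(\alpha/z_2+(1-\alpha)/z_1)^{-1}$ lie in $\mathbb H$, so the claim follows by induction.

Given $X$, set $z_j=y$ for $j\in X$, and let the other variables tend to $1$ within $\mathbb H$. The limit is the polynomial $G(y)=\Ex\,y^{|R\cap X|}$. As $G(1)=1$, Hurwitz's theorem shows that $G$ has no zero in $\mathbb H$. Its coefficients are real and non-negative, so all its zeros are real and non-positive. Hence $G(y)=\prod_l(1-\theta_l+\theta_ly)$ with $\theta_l\in(0,1]$, which is the generating function of a sum of independent Bernoulli variables.

Unwinding the recursion, the elements are decided in the order $n,n-1,\dots,1$. The only information passed from one step to the next is one bit, telling whether the current merged element is selected. Each merged weight is a partial sum of $p$ minus an integer, so the transition probabilities are rationals of polynomial size. The required probability is computed by dynamic programming over the step, this bit, and the number of members of $X$ selected so far, omitting the transitions that contradict $I$ or $J$.
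\end{proof}

\subsection*{Proof of Lemma~\ref{lem:random}}

\begin{proof}
Let the red set $R$ be a uniformly random $\rho$-element subset of $N$. We show that each susceptible agent $i$ is under illusion with probability at least $\frac1{16}$. The lemma then follows by the method of conditional expectations, since all the conditional probabilities involved are hypergeometric tails and are computable in polynomial time.

Susceptibility implies $\rho\ge1$. If $d_i=1$, the probability is $\rho/n\ge\rho/(2\rho+2)\ge\frac14$. Otherwise put $h=\lfloor d_i/2\rfloor$, so that $1\le h\le\rho-1$, and fix a set $X$ of $2h$ neighbours of $i$. It suffices to bound $\Pr[|R\cap X|\ge h+1]$ from below.

If $n$ is odd, add a dummy agent and keep $|R|=\rho$. This cannot increase the probability: replacing the dummy, whenever it is drawn, by a uniformly random undrawn agent restores the original distribution and never decreases $|R\cap X|$. So we may assume that $n=2\rho+2=2h+2g$, where $g=\rho+1-h\ge2$.

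For integers $j$, put $x_j=\binom{2h}{h+j}$ and $y_j=\binom{2g}{g+j}$. Both sequences are symmetric about $0$ and non-increasing for $j\ge0$. The number of sets $R$ with $|R\cap X|=h+j$ is
\[
w_j=\binom{2h}{h+j}\binom{2g}{g-1-j}=x_jy_{j+1}.
\]
Let $F=\sum_{j\ge1}w_j$ be the number of favourable sets. For $j\ge1$ we have $w_{-j-2}=x_{j+2}\,y_{j+1}\le w_j$, so the terms with index at most $-3$ sum to at most $F$. For the three remaining terms we use
\[
\frac{x_0+x_2}{x_1}=\frac{h+1}{h}+\frac{h-1}{h+2}\le2,\qquad
\frac{y_1}{y_2}=\frac{g+2}{g-1}\le4,\qquad
\frac{y_0}{y_1}=\frac{g+1}{g}\le\frac32 .
\]
These give
\[
w_0+w_{-2}+w_{-1}=(x_0+x_2)y_1+x_1y_0\le(8+6)\,x_1y_2=14w_1\le14F .
\]
Therefore $\sum_jw_j\le16F$, as required.
\end{proof}

\end{document}
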